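# Inversion of the scaled Laplace transform without spurious modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation behind the density estimate of Elmagbri and Mnatsakanov recovers a density on the half-line from $\alpha+1$ values of its scaled Laplace transform. It never has more modes than the density, and its error is of order $1/\alpha$. We ask whether the first property forces the second, and show that it does not. A linear formula is constructed that uses the same values and never increases the number of modes. For a fixed scale and densities with bounded second derivative, its error on bounded intervals is $O((\ln\alpha/\alpha)^{3/2})$. No such formula has worst-case error of smaller order than $(\ln\alpha/\alpha)^2$; the optimal exponent is left open. The construction also gives variation diminishing polynomial operators of degree $\alpha$ with error $O((\ln\alpha/\alpha)^{3/2})$ on $C^2[0,1]$.

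*Keywords:* Laplace transform; Number of modes; Total positivity; Variation diminishing operator; Density estimation

## 1. Introduction

This paper concerns the shape of the approximation introduced by Mnatsakanov et al. [1] and turned into a density estimate by Elmagbri and Mnatsakanov [2]. It is a linear combination of the values $E\,b^{-jX}$, $0\le j\le\alpha$, and its error is of order $1/\alpha$. Positive kernels of Jackson type achieve $1/\alpha^2$ with polynomials of the same degree (DeVore [3]). The slower formula has an advantage that is not mentioned in [2]: it never has more modes than the true density. Extra modes of the estimate are therefore due to sampling error alone.

The same property of the Gaussian kernel underlies the multimodality test of Silverman [4] and the scale space methods of Chaudhuri and Marron [5]. Hall et al. [6] studied what goes wrong for other kernels.

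For polynomial kernels, the classical examples are the Bernstein polynomials and the de la Vallée Poussin means (Pólya and Schoenberg [7], Schoenberg [8]). Both have rate $1/\alpha$, and two theorems suggest that this is the limit. Berens and DeVore [9] showed that the Bernstein operator is optimal among polynomial operators that fix linear functions and preserve convexity of all orders. Carnicer and Peña [10] showed that every normalized totally positive basis of the polynomials of degree at most $\alpha$ is a further smoothing of the Bernstein basis. We know of no published variation diminishing polynomial method with a better rate.

Our aim is to find out whether the rate $1/\alpha$ is the price of creating no modes. It is not. For fixed $b$ and densities with bounded second derivative, the rate $(\ln\alpha/\alpha)^{3/2}$ is attainable on each interval $[0,T]$, while no linear formula with this property can beat $(\ln\alpha/\alpha)^2$. Our totally positive system has only about $(\alpha/\ln\alpha)^{3/4}$ members, so it is not a basis and [10] does not apply. It is obtained by alternating Gaussian smoothing with multiplication by a periodic weight. The smoothing removes high frequencies, the weight keeps the kernel from spreading, and both operations preserve total positivity.

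Section 2 sets up the problem and defines the kernel. The upper bound is proved in Section 3. Section 4 treats the mean squared error, polynomial operators and the lower bound. Section 5 discusses what remains open.

## 2. Preliminaries and notation

Fix $b>1$ and $T>0$. Positive constants $c,C$ depend at most on $b$ and $T$. For an integrable $f$ on $\mathbf R_+=[0,\infty)$, put
$$\mathscr L_j(f)=\int_0^\infty b^{-jx}f(x)\,dx .$$
A *formula of order* $\alpha$ is a map
$$(\mathscr Af)(x)=\sum_{j=0}^{\alpha}a_j(x)\,\mathscr L_j(f),\qquad x\in\mathbf R_+, \tag{1}$$
with arbitrary real functions $a_j$. Let $\mathscr F$ be the class of densities $f\in C^2(\mathbf R_+)$ with $|f''|\le1$, and let
$$e(\mathscr A)=\sup_{f\in\mathscr F}\ \sup_{0\le x\le T}|\mathscr Af(x)-f(x)| .$$
Both $f$ and $f'$ are uniformly bounded over $\mathscr F$. Indeed, on $[x,x+1]$ the function $f$ has integral at most 1 and is within $1/2$ of its tangent at $x$.

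The *number of modes* $\operatorname{mod}(h)$ of a function or finite sequence $h$ is the supremum of those $m$ for which there are points
$$x_1<y_1<x_2<\dots<y_{m-1}<x_m\quad\text{with}\quad h(y_i)<\min\{h(x_i),h(x_{i+1})\}.$$
Thus $h$ is unimodal when $\operatorname{mod}(h)=1$. We call (1) *mode diminishing* if $\operatorname{mod}(\mathscr Af)\le\operatorname{mod}(f)$ for every density $f$, smooth or not.

A matrix is *strictly totally positive* (STP) if all its minors are positive. A system of functions $p_1,\dots,p_J$ is STP on an interval if $(p_k(u_l))$ is STP for all increasing choices of interior points $u_l$. Besides the Cauchy–Binet composition formula, we use four standard facts.

**(T1)** A matrix is STP if its minors with consecutive rows and consecutive columns are positive (Fekete; see [11, Ch. 2]).

**(T2)** If $H$ is STP, then $Hd$ has at most as many sign changes as $d$, zero entries being discarded. If the two numbers are equal and $Hd\ne0$, the first nonzero entries have the same sign [11, Ch. 3].

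**(T3)** If the Wronskians of $h_1,\dots,h_i$ are positive on an interval for $i=1,\dots,j$, then $\det(h_i(t_l))>0$ for all $t_1<\dots<t_j$ in that interval [12, Ch. XI].

**(T4)** Let $\varphi_v$ be the $N(0,v)$ density and $\Delta(\mathbf s)=\prod_{i<l}(s_l-s_i)$. For $\mathbf s,\mathbf t\in\mathbf R^j$,
$$\det(\varphi_v(s_i-t_l))=\frac{\Delta(\mathbf s)\Delta(\mathbf t)}{(2\pi)^{j/2}v^{j^2/2}\prod_{i<j}i!}\int\exp\Big(-\frac1{2v}\sum_{i,l}|U_{il}|^2(s_i-t_l)^2\Big)dU, \tag{2}$$
where $dU$ is the Haar probability measure on the unitary group. This is the Harish-Chandra–Itzykson–Zuber formula [13]. Gross and Richards [14] applied it to total positivity.

We now describe the formulas to be used. Let $p_1,\dots,p_J$ be polynomial probability densities on $[0,1]$, of degree less than $\alpha$, with means $u_1<\dots<u_J$. With $q(u)=f(-\log_bu)$, put
$$c_k(f)=\int_0^1p_k(u)q(u)\,du=\ln b\int_0^\infty b^{-x}p_k(b^{-x})f(x)\,dx . \tag{3}$$
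Let $\ell_f$ be the broken line through the points $(u_k,c_k(f))$, with its two end segments prolonged. Then
$$(\mathscr Af)(x)=\ell_f(b^{-x}) \tag{4}$$
is a formula of order $\alpha$.

**Remark 1.** The mean of the estimate in [2] at $x$ is (3) with $p_k$ the Beta$(k,\alpha-k+1)$ density and $k=[\alpha b^{-x}]$; it is zero when $k=0$. These densities form an STP system, so this formula is mode diminishing by Lemma 4 below. Its error is of order $1/\alpha$, which is the order of both its step lengths and the variances of its kernels on $[0,T]$.

Our densities $p_k$ will come from the following kernel. For a large integer $N$, let
$$g=\lceil72\ln N\rceil,\qquad w(y)=4^{-g}+(1-4^{-g})\cos^{2g}(\pi y).$$
Then $4^{-g}\le w\le1$, and
$$w(y)=\sum_{|l|\le g}w_le^{2\pi ily},\qquad w_l\ge0,\qquad\sum_l w_l=1,\qquad w_0\ge\frac1{2g+1}.$$
With $y_0=s$, define
$$K(s,t)=\int_{\mathbf R^N}\prod_{i=1}^N\big\{\varphi_{1/g}(y_i-y_{i-1})\,w(y_i)\big\}\ \varphi_1(t-y_N)\,dy_1\cdots dy_N . \tag{5}$$
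Put $M(t)=K(0,t)$ and $Z=\int M$. The function $M$ is even, and $K(k,t)=M(t-k)$ for integers $k$. Equivalently,
$$M=\varphi_1*\mu_N,\qquad\mu_0=\delta_0,\qquad\mu_i=w\cdot(\varphi_{1/g}*\mu_{i-1}). \tag{6}$$

## 3. Approximation error of mode diminishing formulas

**Theorem 1.** *For all sufficiently large $\alpha$ there is a mode diminishing formula $\mathscr A_\alpha$ of order $\alpha$, of the form (4), such that*
$$e(\mathscr A_\alpha)\le C\Big(\frac{\ln\alpha}{\alpha}\Big)^{3/2}.$$

The proof rests on three properties of $M$. It is concentrated, it is extremely close to a polynomial of moderate degree, and the total positivity of its translates survives an error of that size.

**Lemma 2.** *The following hold for all large $N$, with absolute constants.*

*(i) $Z\ge N^{-N}$, $M\le Z$, and $\int e^{|t|}M(t)\,dt\le CZ$.*

*(ii) For each $B\ge1$ there is a real polynomial $P$ of degree at most $CBN^{4/3}\ln N$ such that*
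$$|P^{(i)}(t)-M^{(i)}(t)|\le N^{-BN},\qquad |t|\le N,\quad0\le i\le N.$$

*(iii) Let $\emptyset\ne S\subset\{1,\dots,N\}$ and $t\in[0,N]$. The Wronskian matrix of the functions $M(t-k)$, $k\in S$, taken in increasing order of $k$, has positive determinant. The entries of its inverse are at most $N^{CN}$ in absolute value.*

**Proof of Lemma 2(i).** We use an exponential weight in the manner of Combes and Thomas [15]. Let $\nu(y)=\lfloor y+1/2\rfloor$. On 1-periodic functions define
$$(G_\lambda h)(s)=\int_{\mathbf R}\varphi_{1/g}(y-s)\,e^{\lambda(\nu(y)-\nu(s))}h(y)\,dy,\qquad R_\lambda=\sqrt w\,G_\lambda\sqrt w .$$
By (6),
$$Z(\lambda):=\int e^{\lambda\nu}\,d\mu_N=\big((G_\lambda w)^N1\big)(0)=\big(G_\lambda\sqrt w\,R_\lambda^{N-1}\sqrt w\big)(0), \tag{7}$$
and $Z(0)=Z$.

The operator $R_0$ is compact and positive semidefinite on $L^2(\mathbf R/\mathbf Z)$. Let $\rho$ be its norm. Testing on $\sqrt w$ gives $\rho\ge w_0\ge1/(2g+1)$. If $R_0\psi=\rho\psi$ with $\psi\neq0$, then $G_0(\sqrt w\psi)$ is a bounded eigenfunction of $G_0w$ with eigenvalue $\rho$. Hence $\rho^N\le\sup(G_0w)^N1$. The function $(G_0w)^N1$ has nonnegative Fourier coefficients, so its maximum is at 0. Therefore
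$$Z\ge\rho^N\ge(2g+1)^{-N}\ge N^{-N}. \tag{8}$$

Now take $\lambda=\pm\ln g$. Since $|\nu(y)-\nu(s)|\le|y-s|+1$, the kernel of $G_\lambda$ is at most $\kappa(y-s)$, where
$$\kappa(z)=g\,e^{|\lambda z|}\varphi_{1/g}(z)\le Cg^{3/2}e^{-gz^2/4}.$$
In particular, $|G_\lambda h(0)|\le Cg^{3/2}\|h\|_2$.

The kernels of $R_\lambda$ and $R_0$ differ only when $\nu(y)\ne\nu(s)$. In that case either $|y-s|\ge1/3$, or one of the two points is at distance at least $1/3$ from $\mathbf Z$, where $w\le2\cdot4^{-g}$. Young's inequality gives
$$\|R_\lambda-R_0\|\le\sqrt2\,2^{-g}\int\kappa+\int_{|z|\ge1/3}\kappa\le Cg\,e^{-g/36}\le CgN^{-2}.$$
By (7) and (8),
$$Z(\pm\ln g)\le Cg^{3/2}(\rho+CgN^{-2})^{N-1}\le Cg^{5/2}Z .$$
Jensen's inequality now yields
$$Z^{-1}\int e^{|\nu|}\,d\mu_N\le(Cg^{5/2})^{1/\ln g}\le C.$$
The remaining assertions follow from $M=\varphi_1*\mu_N$. □

**Proof of Lemma 2(ii).** Each $\mu_i$ has mass at most 1, and the Fourier transforms satisfy
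$$\hat\mu_i(\xi)=\sum_{|l|\le g}w_l\,e^{-(\xi-2\pi l)^2/(2g)}\,\hat\mu_{i-1}(\xi-2\pi l).$$
Let $r=\lceil N^{1/3}\rceil$ and $\Omega=4\pi Bgr$. For $|\xi|\ge\Omega$, apply this recursion $r$ times, starting from $i=N$. Every frequency that occurs has modulus at least $\Omega/2$, so
$$|\hat\mu_N(\xi)|\le e^{-r\Omega^2/(8g)}=e^{-2\pi^2B^2gr^3}\le N^{-3BN}.$$

Let $M_\Omega$ be obtained by restricting $\hat M(\xi)=e^{-\xi^2/2}\hat\mu_N(\xi)$ to $[-\Omega,\Omega]$. For $i\le N$,
$$|M^{(i)}-M_\Omega^{(i)}|\le\frac{N^{-3BN}}{2\pi}\int|\xi|^ie^{-\xi^2/2}\,d\xi\le N^{-2BN}.$$
Also, $|M_\Omega^{(i)}|\le\Omega^i$ on $\mathbf R$ for every $i$.

Take for $P$ the Taylor polynomial of $M_\Omega$ at 0 of degree $d=\lceil9\Omega N\rceil$. For $i\le N$ we have $d+1-i\ge8\Omega N$. Hence, on $[-N,N]$,
$$|P^{(i)}-M_\Omega^{(i)}|\le\Omega^i\frac{(\Omega N)^{d+1-i}}{(d+1-i)!}\le\Omega^N(e/8)^{8\Omega N}\le e^{-7\Omega N}\le N^{-2BN}.$$
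Adding the two errors completes the proof. □

**Proof of Lemma 2(iii).** The proof has three steps.

*Step 1: bounds for the minors.* For $1\le j\le2N$ put
$$D_j(\mathbf s,\mathbf t)=\frac{\det(K(s_i,t_l))}{\Delta(\mathbf s)\Delta(\mathbf t)},$$
extended by continuity to coinciding points. The composition formula expresses the numerator as an integral over ordered $j$-tuples. The integrand is a product of $N+1$ Gaussian determinants and $jN$ values of $w$. By (2), the determinants are nonnegative for increasing arguments.

If $w$ is replaced by 1, then $K(s,t)$ becomes $\varphi_v(s-t)$ with $v=1+N/g$. Denote the corresponding quotient by $D_j^0$. Then
$$4^{-gjN}D_j^0\le D_j\le D_j^0.$$
On $[-3N,3N]^{2j}$, the exponent in (2) has modulus at most $18jN^2/v\le36gN^2$. Therefore
$$N^{-CN^2}\le D_j\le N^{CN^2}\qquad\text{on }[-3N,3N]^{2j}. \tag{9}$$

Next apply (2) to the first and last determinants in the same integral, and expand the squares. The matrix $(|U_{il}|^2)$ is doubly stochastic, so
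$$D_j(\mathbf s,\mathbf t)=e^{-(g|\mathbf s|^2+|\mathbf t|^2)/2}\int e^{\langle\mathbf s,\xi\rangle+\langle\mathbf t,\eta\rangle}\,d\sigma(\xi,\eta) \tag{10}$$
for a positive measure $\sigma$. Consequently, $\ln D_j+(g|\mathbf s|^2+|\mathbf t|^2)/2$ is convex. By (9), it is bounded in modulus by $CN^3\ln N$ on $[-3N,3N]^{2j}$. Its first partial derivatives are thus $O(N^2\ln N)$ on $[-2N,2N]^{2j}$. For large $N$ this gives
$$\Big|\frac{\partial\ln D_j}{\partial s_i}\Big|\le N^3,\qquad\Big|\frac{\partial\ln D_j}{\partial t_l}\Big|\le N^3\qquad\text{on }[-2N,2N]^{2j}. \tag{11}$$
Formula (10) also shows that $D_j$ is entire in $\mathbf t$, with
$$|D_j(\mathbf s,\mathbf t+i\mathbf y)|\le e^{|\mathbf y|^2/2}D_j(\mathbf s,\mathbf t). \tag{12}$$

*Step 2: deleting a function.* Let $S=\{s_1<\dots<s_j\}\subset[-2N,2N]$ be any set of at most $2N$ real points. Denote by $W(S)$ the Wronskian of the functions $K(s_i,\cdot)$ at $t\in[0,N]$, with $W(\emptyset)=1$. Then
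$$W(S)=\Delta(\mathbf s)\,D_j(\mathbf s,t\mathbf 1)\prod_{i<j}i!>0, \tag{13}$$
and (11) gives $|\partial_tW(S)|\le2N^4W(S)$.

For distinct $y,z\notin S$, Jacobi's identity for Wronskians reads
$$W(S)\,W(S\cup\{y,z\})=\big|W(S\cup y)\,\partial_tW(S\cup z)-W(S\cup z)\,\partial_tW(S\cup y)\big| .$$
As long as $|S|\le2N-2$, it follows that
$$\frac{W(S\cup\{y,z\})}{W(S\cup y)}\le4N^4\,\frac{W(S\cup z)}{W(S)} . \tag{14}$$

Now let $S\subset\{1,\dots,N\}$ and $k\in\{1,\dots,N\}\setminus S$. Introduce the auxiliary points $z_i=k+iN^{-5}$, $1\le i\le N$. By (11) and (13), $W(S\cup z_i)\le2W(S\cup k)$. Adjoin $z_1,\dots,z_N$ to $S$ one at a time, and apply (14) at most $N$ times to each resulting ratio. This gives
$$\frac{W(S\cup\{z_1,\dots,z_N\})}{W(S)}\le\Big[2(4N^4)^N\,\frac{W(S\cup k)}{W(S)}\Big]^N .$$
All the points involved are at least $N^{-5}$ apart. By (9) and (13), the left side is therefore at least $N^{-CN^2}$. Taking $N$th roots,
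$$W(S)\le N^{CN}\,W(S\cup k). \tag{15}$$

*Step 3: deleting a derivative.* Let $S\subset\{1,\dots,N\}$ have $j\ge1$ elements, and let $m_1<\dots<m_j$ be chosen from $\{0,\dots,j\}$. The determinant $\det(\partial_t^{m_l}K(s_i,t))$ equals $\Delta(\mathbf s)\prod_l m_l!$ times the coefficient of $\prod_l\zeta_l^{m_l}$ in
$$\Delta(\boldsymbol\zeta)\,D_j(\mathbf s,t\mathbf 1+\boldsymbol\zeta).$$
The polynomial $\Delta(\boldsymbol\zeta)$ consists of $j!$ monomials of degree $j(j-1)/2$, with coefficients $\pm1$. Only Taylor coefficients of $D_j$ of total degree at most $j$ can therefore contribute.

By (11) and (12), $|D_j(\mathbf s,t\mathbf 1+\boldsymbol\zeta)|\le3D_j(\mathbf s,t\mathbf 1)$ on the polydisc $|\zeta_l|\le N^{-4}$. Cauchy's inequalities and the bound $\prod_l m_l!\le j!\prod_{i<j}i!$ give
$$\big|\det(\partial_t^{m_l}K(s_i,t))\big|\le3(j!)^2N^{4j}\,W(S). \tag{16}$$

Every cofactor of the Wronskian matrix of $S\cup k$ obtained by deleting the function $K(k,\cdot)$ has this form up to sign, or equals 1 if $S$ is empty. The assertion follows from (13), (15), (16) and Cramer's rule. □

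**Lemma 3.** *For all large $N$ there is an STP system of polynomial probability densities $p_1,\dots,p_J$ on $[0,1]$, of degree at most $CN^{4/3}\ln N$, with the following properties. Let $u_k$ be the mean of $p_k$, and put $u_0=0$, $u_{J+1}=1$. Then*
$$u_{k+1}-u_k\le C/N\quad(0\le k\le J),\qquad u_{k+1}-u_k\ge1/N\quad(1\le k<J), \tag{17}$$
$$p_k\le CN,\qquad\int_0^1e^{N|u-u_k|}p_k(u)\,du\le C. \tag{18}$$

**Proof of Lemma 3.** Take $P$ from Lemma 2(ii), with $B$ a large absolute constant. Let $X$ be any of the matrices in Lemma 2(iii). Replacing $M$ by $P$ changes it to $X+Y$, where $\|X^{-1}Y\|<1$ if $B$ is large enough. The determinant therefore stays positive. This holds for all $S$ and all $t\in[0,N]$. By (T3), the system $P(t-k)$, $1\le k\le N$, is STP on $[0,N]$.

Lemma 2(i) gives $|P/Z-M/Z|\le e^{-2N}$ on $[-N,N]$. The density $M/Z$ is even and has a bounded exponential moment, so $\int_0^NP(t-k)\,dt\ge Z/4$. Hence the densities
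$$p_k(u)=\frac{N\,P(Nu-k)}{\int_0^NP(t-k)\,dt}$$
satisfy $p_k\le CN$ and $\int e^{|Nu-k|}p_k(u)\,du\le C$. In particular, $|Nu_k-k|\le C_0$ for some integer constant $C_0$, and (18) holds. Keeping only the indices divisible by $2C_0+1$, and renumbering, gives (17). □

The next lemma is a version of classical facts about totally positive kernels (Karlin [16]). Part (i) is the integration step familiar from B-splines.

**Lemma 4.** *Let $p_1,\dots,p_J$ be an STP system of continuous probability densities on $[0,1]$, with distribution functions $F_k$. Put $F_0=1$ and $F_{J+1}=0$ on $(0,1)$.*

*(i) The system $H_k=F_k-F_{k+1}$, $0\le k\le J$, is STP.*

*(ii) If $q\ge0$ is integrable on $(0,1]$, the sequence $c_k=\int p_kq$ has at most $\operatorname{mod}(q)$ modes.*

**Proof of Lemma 4.** (i) Let $\pi_k$ be the law with distribution function $F_k$, so that $\pi_0=\delta_0$ and $\pi_{J+1}=\delta_1$. Interior points $\xi_1<\dots<\xi_j$ cut $[0,1]$ into intervals $I_0,\dots,I_j$. Taking cumulative sums of columns and then differences of rows gives
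$$\det\big(\pi_k(I_l)\big)_{a\le k\le a+j,\ 0\le l\le j}=\det\big(H_k(\xi_l)\big)_{a\le k<a+j,\ 1\le l\le j}.$$
On the left, the rows of $\pi_0$ and $\pi_{J+1}$, if present, are unit vectors and can be deleted together with their columns. What remains is empty or is the integral of a positive determinant $\det(p_k(v_l))$. Now apply (T1).

(ii) A finite sequence has more than $m$ modes exactly when its increments contain a subsequence with the signs $(-,+)$ repeated $m$ times. This means that the increments have at least $2m$ sign changes, or have exactly $2m-1$ and begin with a negative sign.

If $q$ is a step function with jumps $d_l$ at $\xi_l$, then
$$c_{k+1}-c_k=\sum_lH_k(\xi_l)\,d_l .$$
By (i) and (T2), whenever these increments contain the above pattern, so does $(d_l)$. This proves (ii) for step functions.

A bounded $q$ with finitely many modes has bounded variation. It is therefore the almost everywhere limit of the step functions $q(\lceil nu\rceil/n)$, which have no more modes than $q$. An unbounded $q$ is the increasing limit of $\min(q,n)$, and these functions also have no more modes. The inequalities defining $\operatorname{mod}$ are strict, so the bound passes to both limits. □

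**Proof of Theorem 1.** Take
$$N=\big\lfloor c(\alpha/\ln\alpha)^{3/4}\big\rfloor, \tag{19}$$
with $c$ so small that the degrees in Lemma 3 are at most $\alpha-2$. Define $\mathscr A_\alpha$ by (3) and (4). A monotone change of variable preserves the number of modes, and $\ell_f$ has as many modes as the sequence $c_k(f)$. By Lemma 4(ii), $\mathscr A_\alpha$ is mode diminishing.

For $f\in\mathscr F$, we have $q\le C$ on $(0,1]$, and $|q'|+|q''|\le C$ on $[b^{-T}/4,1]$. Hence, whenever $u_k\ge b^{-T}/2$,
$$|q(u)-q(u_k)-q'(u_k)(u-u_k)|\le C(u-u_k)^2,\qquad0<u\le1 .$$
Integrating against $p_k$ and using (18) gives $|c_k(f)-q(u_k)|\le CN^{-2}$.

By (17), each value $\ell_f(u)$ with $u\in[b^{-T},1]$ is obtained by linear interpolation or extrapolation from two nodes within $C/N$ of $u$, with bounded weights. Therefore $|\ell_f(u)-q(u)|\le CN^{-2}$, and (19) completes the proof. □

**Remark 2.** The function $\mathscr A_\alpha f$ is nonnegative wherever $u_1\le b^{-x}\le u_J$. On the two prolonged segments it may take negative values. If $q''$ is bounded on all of $(0,1]$, the same proof gives the rate of Theorem 1 uniformly on $\mathbf R_+$.

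## 4. Consequences and a lower bound

Given i.i.d. observations $X_1,\dots,X_n$ from $f$, let $\hat f_\alpha$ be obtained from $\mathscr A_\alpha$ by replacing $\mathscr L_j(f)$ with $n^{-1}\sum_ib^{-jX_i}$.

**Corollary 5.** *For every density $f$, the function $E\hat f_\alpha$ has no more modes than $f$. If $\alpha\asymp n^{4/15}\ln n$, then*
$$\sup_{f\in\mathscr F}\ \sup_{0\le x\le T}\operatorname{MSE}\{\hat f_\alpha(x)\}=O(n^{-4/5}).$$

**Proof of Corollary 5.** We have $E\hat f_\alpha=\mathscr A_\alpha f$. For $f\in\mathscr F$, (3) and (18) show that the empirical version of $c_k$ has variance at most
$$n^{-1}\ln b\,(\sup p_k)\,c_k(f)\le CN/n.$$
The mean squared error is therefore at most $C(N^{-4}+N/n)$, and (19) gives $N\asymp n^{1/5}$. □

For comparison, the rate $n^{-4/5}$ is obtained in [2] at points $x>0$ with $\alpha\asymp n^{2/5}$. Corollary 5 uses fewer transform values and includes the endpoint $x=0$.

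The same system gives variation diminishing operators in the sense of Schoenberg [8].

**Corollary 6.** *For all large $\alpha$ there is a positive linear operator $V_\alpha$ from $C[0,1]$ into the polynomials of degree at most $\alpha$ that fixes linear functions and never increases the number of sign changes. It satisfies*
$$\|V_\alpha q-q\|_\infty\le C\Big(\frac{\ln\alpha}\alpha\Big)^{3/2}\|q''\|_\infty,\qquad q\in C^2[0,1].$$

**Proof of Corollary 6.** Take the system of Lemma 3 with $N$ as in (19), and form $H_0,\dots,H_J$ as in Lemma 4. Since $\int H_k=u_{k+1}-u_k$, the functions $H_k/(u_{k+1}-u_k)$ form an STP system of densities. Applying Lemma 4(i) to them gives an STP system $B_0,\dots,B_{J+1}$ of polynomials of degree at most $\alpha$.

Put $V_\alpha q=\sum_kq(u_k)B_k$. This operator is positive, and by (T2) it does not increase the number of sign changes. Let $\sigma_k$ be the slope of the chord of $q$ on $[u_k,u_{k+1}]$, and let $U_k$ have density $p_k$. Summation by parts gives
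$$V_\alpha q(u)=q(0)+\sigma_0u+\sum_{k=1}^J(\sigma_k-\sigma_{k-1})\,E(u-U_k)_+ .$$
In particular, linear functions are fixed.

Replacing each $U_k$ by its mean produces the piecewise linear interpolant of $q$, whose error is at most $CN^{-2}\|q''\|_\infty$. Moreover, $|\sigma_k-\sigma_{k-1}|\le CN^{-1}\|q''\|_\infty$, and (18) gives
$$0\le E(u-U_k)_+-(u-u_k)_+\le E\big(|U_k-u_k|-|u-u_k|\big)_+\le CN^{-1}e^{-N|u-u_k|}.$$
Summing over $k$ with the help of (17) proves the bound. □

Finally, the Jackson rate $\alpha^{-2}$ is out of reach even if only unimodality has to be preserved. The proof combines the idea of Ibragimov's theorem on strong unimodality [17] with the logarithmic integral argument for fast decreasing polynomials (Ivanov and Totik [18]).

**Theorem 7.** *Let $\alpha$ be sufficiently large. If a formula $\mathscr A$ of order $\alpha$ maps every unimodal density to a unimodal function, then*
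$$e(\mathscr A)\ge c\Big(\frac{\ln\alpha}\alpha\Big)^2 .$$

**Proof of Theorem 7.** Put $\varepsilon=\max\{e(\mathscr A),\alpha^{-2}\}$. We may assume that $\varepsilon\le1/\alpha$.

Fix a density $f_0\in C^2$ with $|f_0''|\le1/2$. For a nonzero integrable $\psi\ge0$ with bounded continuous second derivative, let $\theta^{-1}=2(\|\psi''\|_\infty+\int\psi)$. Then $(1-\theta\int\psi)f_0+\theta\psi$ belongs to $\mathscr F$, so linearity gives
$$|\mathscr A\psi-\psi|\le4\varepsilon\Big(\|\psi''\|_\infty+\int\psi\Big)\qquad\text{on }[0,T]. \tag{20}$$

Let $\chi$ be a nonincreasing $C^2$ function equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put $h=C_1\sqrt\varepsilon$ and $r=\lfloor T/(3h)\rfloor$. For real $s\in[0,2r]$ and integers $0\le i\le2r$, define
$$\psi_s(x)=\chi(x/h-s),\qquad\Lambda_i\psi=\mathscr A\psi(ih)-\mathscr A\psi((i+1)h),\qquad Q_i(s)=\Lambda_i\psi_s .$$
For a large constant $C_1$, (20) implies
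$$-\tfrac14\le Q_i\le\tfrac54,\qquad Q_i(i)\ge\tfrac34,\qquad|Q_i(s)|\le\tfrac14\ \text{ if }|s-i|\ge1 .$$
If $\psi\ge0$ is unimodal and $i<j$, the hypothesis excludes the combination $\Lambda_i\psi>0>\Lambda_j\psi$. We use this twice.

First, $Q_i(s)\ge-2^{-i}$ for all $s$. This holds for $i=0$. If it holds for $i$, the nonincreasing function $\psi=\psi_s+2^{1-i}\psi_i$ has $\Lambda_i\psi>0$. Hence $\Lambda_{i+1}\psi\ge0$, which gives $Q_{i+1}(s)\ge-2^{-i-1}$.

Second, let $j>r$ be an integer and $j+1\le s\le2r$. The function $\psi=\psi_s-\psi_j/2$ is nonnegative and unimodal, with $\Lambda_j\psi\le1/4-3/8<0$. Hence $\Lambda_r\psi\le0$, that is, $Q_r(s)\le Q_r(j)/2$. Iterating this and using the first bound, we obtain
$$|Q_r(s)|\le5\cdot2^{-(s-r)},\qquad r\le s\le2r . \tag{21}$$

The functions $\psi_s-\psi_{s+1}$ are translates of one function supported in $[0,2h]$. Thus $Q_r(s)-Q_r(s+1)$ is a polynomial of degree at most $\alpha$ in $b^{-hs}$. Substitute
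$$b^{-hs}=b^{-hr}(1-\delta\sin\vartheta),$$
where $\delta=\delta(b,T)>0$ is small enough that $0\le s\le2r-1$ for all real $\vartheta$. After division by 8, we obtain a trigonometric polynomial $\tau$ of degree at most $\alpha$. By (21) and the preceding bounds,
$$|\tau|\le1\ \text{ on }\mathbf R,\qquad\tau(0)\ge\tfrac1{16},\qquad|\tau(\vartheta)|\le e^{-c\vartheta/h}\ \text{ on }[0,1].$$

Apply the Poisson inequality to the bounded analytic functions $e^{\pm i\alpha z}\tau(z)$ in the upper and lower half-planes. For $|z|=h$ and $y=\operatorname{Im}z\neq0$, it gives
$$\ln|\tau(z)|\le\alpha|y|+\frac{|y|}\pi\int_h^1\frac{\ln|\tau(\vartheta)|}{|\vartheta-z|^2}\,d\vartheta\le|y|\Big(\alpha-\frac ch\ln\frac1h\Big).$$
Since $\ln|\tau|$ is subharmonic, averaging over this circle yields $\alpha h\ge c\ln(1/h)-C$. As $h\le C_1\alpha^{-1/2}$, it follows that $h\ge c\ln\alpha/\alpha$, and so $\varepsilon\ge c(\ln\alpha/\alpha)^2$. For large $\alpha$ this exceeds $\alpha^{-2}$, and hence $\varepsilon=e(\mathscr A)$. □

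## 5. Conclusion

The rate $1/\alpha$ of the scaled Laplace transform inversion in [1,2] is not forced by the absence of spurious modes. For fixed $b$ and $T$, and all large $\alpha$, the best error of a mode diminishing formula of order $\alpha$ satisfies
$$c\Big(\frac{\ln\alpha}{\alpha}\Big)^{2}\le\inf_{\mathscr A}e(\mathscr A)\le C\Big(\frac{\ln\alpha}{\alpha}\Big)^{3/2}.$$

These bounds do not match, and we have not determined the optimal exponent. The value $3/2$ comes from a balance in Lemma 2(ii). Up to logarithms, $r$ rounds of smoothing and weighting reach frequency $r$ with amplitude $e^{-r^3}$, while Lemma 2(iii) tolerates an error $e^{-N}$.

The results are asymptotic, and we make no claim about moderate values of $\alpha$. They concern exact transform values and the empirical transform of a directly observed sample. The effect of other errors in the transform values, such as those arising in indirect models, is not covered.
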